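\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathrm I}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[1]{\langle #1\rangle}

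\title{Minimax Rustichini Regret:\\ Finitely Many Signals and Arbitrary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lat22} proved that an information ratio determines the growth exponent of the minimax regret in finite-action partial monitoring, for the standard regret with any latent space and for Rustichini's regret with a finite latent space. We show that in the second case only the signal set needs to be finite. In both cases we also determine the minimax regret at every horizon, up to a polylogarithmic factor that depends on neither the losses nor the latent space. The lower bound uses stationary adversaries, and the upper bound holds with high probability against adaptive ones. The exponents of Rustichini games with finitely many signals fill exactly the interval $[0,2/3]$.
\end{abstract}

\section{Introduction}

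The main theorem of \citet{Lat22} states that the minimax regret $\Reg^\star_n$ of a finite-action partial monitoring game satisfies
\begin{align}
\limsup_{n\to\infty}\frac{\log \Reg_n^\star}{\log n}=1-\frac1{\lambda_\star}\,, \label{eq:old}
\end{align}
where $\lambda_\star$ is the critical exponent of a one-round information ratio. For the regret of \citet{Rus99} the theorem requires a finite latent space, and both halves of its proof use this. The benchmark is then a minimum of finitely many linear functions. The upper bound grows polynomially in their number, and the lower bound depends on the geometry of their cells. With infinitely many outcomes the benchmark can be strictly concave, even if the learner sees only one bit per round, and neither argument applies.

We remove the restriction on the latent space and ask only for a finite signal set. Informally, let
\begin{align*}
\rho_n=\sup_{\text{prior}}\ \inf_{\text{policy}}\ \frac{\text{expected regret}}{\text{information gain}+1/n}\,,
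\end{align*}
with Lattimore's notions of regret and information gain. For games with $k$ actions and every $n\ge3$ we prove that
\begin{align*}
\frac{\rho_n}{4k^2}\le \Reg_n^\star\le C(\log n)^C(1+\rho_n)\,.
\end{align*}
For Rustichini's regret, $C$ depends only on the numbers of actions and signals. For the standard regret it depends only on $k$, and the signal set is arbitrary. A finite latent space produces finitely many signals, so our theorem covers every game that Lattimore's does. It extends \eqref{eq:old} to the larger class and replaces a limit superior of logarithms by a bound at each horizon. The upper bound also holds with high probability against adaptive adversaries, which was left open in that paper.

\paragraph{Setting}
A game consists of a latent space $\cZ$, a loss function $\cL:[k]\times\cZ\to[0,1]$ and a signal function $\cS:[k]\times\cZ\to\Sigma$. Write $\Delta_k$ for the distributions on $[k]=\{1,\dots,k\}$ and $\cK$ for the finitely supported distributions on $\cZ$. The loss extends bilinearly to $\Delta_k\times\cK$, and $\cS(a,x)$ denotes the law of $\cS(a,z)$ when $z$ has law $x$. We write $x\equiv y$ if $\cS(a,x)=\cS(a,y)$ for all $a$. Define
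\begin{align*}
\V(\pi,x)=\begin{cases}\cL(\pi,x)&\text{in the \emph{standard setting}},\\
\sup_{y\equiv x}\cL(\pi,y)&\text{in the \emph{Rustichini setting}},\end{cases}
\qquad \V_\star(x)=\min_{\pi\in\Delta_k}\V(\pi,x)\,.
\end{align*}
In round $t$ the learner selects $\pi_t\in\Delta_k$ using its earlier actions and signals, and possibly an independent random seed. The adversary selects $x_t\in\cK$. Then $a_t\sim\pi_t$ and $z_t\sim x_t$ are drawn independently and the learner sees $\sigma_t=\cS(a_t,z_t)$. The regret is the random variable
\begin{align*}
\Reg_n=\sum_{t=1}^n\V(\pi_t,x_t)-n\V_\star\Big(\frac1n\sum_{t=1}^nx_t\Big)\,,
\end{align*}
whose expectation is the quantity analysed in Lattimore's proofs. An adversary is \emph{adaptive} if $x_t$ is a function of $(a_s,z_s)_{s<t}$, \emph{oblivious} if $(x_t)$ is fixed in advance, and \emph{stationary} if this fixed sequence is constant. The corresponding minimax values of $\E[\Reg_n]$ are $\Reg_n^{\rm ad}\ge\Reg_n^\star\ge\Reg_n^{\rm st}$.

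\paragraph{Standing assumption}
Unless stated otherwise, $\Sigma$ is finite in the Rustichini setting and arbitrary in the standard setting. Nothing is assumed about $\cZ$. A constant is called \emph{structural} if it depends only on $k$ and $|\Sigma|$ in the Rustichini setting, and only on $k$ in the standard setting. The letter $C$ denotes such a constant and may change between occurrences.

\paragraph{Related work}
Finite games with the standard regret were classified by \citet{BFPRS14}. For Rustichini's regret in finite games, \citet{LMS08}, \citet{Per11}, \citet{MPS14} and \citet{KP17} gave general upper bounds, the best being of order $n^{2/3}$. \citet{Per10} proved consistency for compact outcome sets, and \citet{Per11} obtained rates when the feasible pairs of payoffs and signal laws form a polytope. These results do not identify the rate of a given game. The closest work to ours is \citet{Lat22}, which builds on the information ratio of \citet{RV14} and on exploration by optimisation \citep{LS20,LG21}.

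A parallel theory is based on the decision-estimation coefficient \citep{FKQR21,FGH23}. \citet{FRSS22} gave high-probability upper bounds against adaptive adversaries that apply to the standard setting, but their lower bounds need observed rewards. \citet{FFGR23} studied hidden rewards in a PAC model, where a gap between the upper and lower bounds remains in general. \citet{CR25} and \citet{LWZ25} extended the theory to constrained adversaries. To our knowledge, none of this work determines the minimax Rustichini regret of games with infinitely many outcomes.

Our algorithm is a form of exploration by optimisation. It uses an exponential supermartingale, as do \citet{FRSS22}, and the fixed-share update of \citet{HW98}. The new ingredient is that each comparator has its own exchange rate between regret and information, which grows as that comparator is shown to fall behind. The logarithmic barrier has a similar effect, at a cost linear in the number of comparators. We obtain a polylogarithmic cost through a potential argument in the style of the eluder dimension \citep{RV13}, combined with a geometric Ramsey theorem of \citet{APPRS05}.

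\paragraph{Notation}
A prior is a finitely supported distribution $\mu$ on $\cK$. Its support is $\spt(\mu)$, and $\cS(a,\mu)$ is the signal law at its mean. Relative entropy and total variation distance are $\KL$ and $\TV$. The squared Hellinger distance is $H^2(P,Q)=\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$, and $H_a^2(x,y)=H^2(\cS(a,x),\cS(a,y))$. Under $\E_{\pi,x}$ we draw $a\sim\pi$ and then $\sigma\sim\cS(a,x)$. Functions on $\cZ$ are extended linearly to $\cK$.

\paragraph{Properties of $\V$}
The map $\pi\mapsto\V(\pi,x)$ is convex and Lipschitz, being a supremum of uniformly bounded linear functions. Call $(\cS(a,z))_{a\in[k]}$ the \emph{profile} of $z$ and let $\Omega\subset\Sigma^k$ be the set of profiles that occur. The next lemma, proved in Appendix~\ref{app:tech}, approximates $\V_\star$ using polynomially many linear functions, which we call \emph{comparators}.

\begin{lemma}\label{lem:comp}
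There is a structural constant $B\ge1$ and, for each $n\ge3$, a finite set $\cC$ of functions $c:\cZ\to[0,B]$ such that $\log|\cC|\le C\log n$ and
\begin{align*}
\V_\star(x)\le\min_{c\in\cC}c(x)\le\V_\star(x)+1/n\qquad\text{for all }x\in\cK\,.
\end{align*}
In the standard setting $B=1$ and $|\cC|\le k$. In the Rustichini setting:
\begin{enumerate}
\item[(a)] $c(z)$ depends only on the profile of $z$, and $c(x)=c(y)$ whenever $x\equiv y$;
\item[(b)] $|\V(\pi,x)-\V(\pi,y)|\le C\max_a\TV(\cS(a,x),\cS(a,y))$ for all $\pi,x,y$.
\end{enumerate}
\end{lemma}

\section{Prices, credits and the information ratio}\label{sec:main}

Following \citet{Lat22}, let $\Delta(\pi,x)=\V(\pi,x)-\V_\star(x)\in[0,1]$ and, for a prior $\mu$, let
\begin{align*}
\Delta(\pi,\mu)=\sum_x\mu(x)\Delta(\pi,x)\,,\qquad
\I(\pi,\mu)=\sum_{a=1}^k\pi(a)\sum_{x\in\spt(\mu)}\KL(\cS(a,\mu),\cS(a,x))\,.
\end{align*}
The inner sum in the information gain is unweighted. Put $\Delta_\star(\mu)=\min_\pi\Delta(\pi,\mu)$ and
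\begin{align*}
\Psi^\lambda_\star=\sup_\mu\inf_\pi\frac{\Delta(\pi,\mu)^\lambda}{\I(\pi,\mu)}\,,\qquad
\lambda_\star=\inf\{\lambda>1:\Psi_\star^\lambda<\infty\}\,,\qquad
\rho_n=\sup_\mu\inf_\pi\frac{\Delta(\pi,\mu)}{\I(\pi,\mu)+1/n}\,.
\end{align*}
The conventions are $0/0=0\cdot\infty=0$ and $\inf\emptyset=\infty$. Note that $0\le\rho_n\le n$.

\begin{theorem}[main theorem]\label{thm:main}
In both settings there is a structural constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] For all $n\ge3$,
\[\frac{\rho_n}{4k^2}\le\Reg_n^{\rm st}\le\Reg_n^\star\le\Reg_n^{\rm ad}\le C(\log n)^C(1+\rho_n)\,.\]
\item[(b)] For all $n\ge3$ and $\delta\in(0,1)$ there is a learner such that, against every adaptive adversary, with probability at least $1-\delta$,
\[\Reg_n\le C(\log n)^C\log(n/\delta)(1+\rho_n)\,.\]
In the standard setting the bound is $O(k^3\log^2(kn)\log(kn/\delta)(1+\rho_n))$.
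\item[(c)] $\displaystyle\limsup_{n\to\infty}\frac{\log(1+\Reg_n^\star)}{\log n}=1-\frac1{\lambda_\star}$, and the same is true of $\Reg_n^{\rm st}$ and $\Reg_n^{\rm ad}$.
\end{enumerate}
\end{theorem}

Lattimore limits the size of $\spt(\mu)$ to the number of linear pieces of $\V_\star$, which may now be infinite. Our lower bound holds for all priors and our upper bound uses only priors with at most $k+1$ atoms. The theorem therefore remains true under any limit of at least $k+1$. Part (c) follows from part (a) and the next lemma, which is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:exponent}
$\limsup_{n\to\infty}\log(1+\rho_n)/\log n=1-1/\lambda_\star$.
\end{lemma}

\paragraph{Prices and credits}
Fix $n\ge3$ and the comparators $\cC$ of Lemma~\ref{lem:comp}. Let $\kappa=1$ in the standard setting and $\kappa=|\Sigma|$ in the Rustichini setting, and define
\begin{align}
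K=1+12\kappa(k+1)\big(2+\log((k+1)n)\big)\,,\qquad R=k(K\rho_n+3B)\,.\label{eq:R}
\end{align}
We give each comparator a feature vector $\psi(c)\in[0,B]^d$ and fix an integer $J$. In the standard setting $d=k$, $J=1$ and the $\psi(c)$ are distinct standard basis vectors. In the Rustichini setting we regard $c$ as a vector in $\R^\Omega$ and take $\psi(c)=(1,c)$, $d=|\Omega|+1$ and $J=2^{|\Omega|+2k|\Sigma|}$. Both $d$ and $J$ are bounded by structural constants. Let
\begin{align*}
U&=\{u\in[-2R,2R]^d:\ 0\le\ip{u,\psi(c)}\le2R\text{ for all }c\in\cC\}\,,\\
\Gamma&=\Big\{c\mapsto\min_{j\in[J]}\ip{u_j,\psi(c)}:\ u_1,\dots,u_J\in U\Big\}\subset[0,2R]^\cC\,.
\end{align*}
The set $\Gamma$ is compact and closed under multiplication by scalars in $[0,1]$. Given \emph{prices} $\beta\in[R,\infty)^\cC$ and a strictly positive probability vector $w$ on $\cC$, define
\begin{align*}
\cD_\beta&=\conv\Big\{(\theta,\gamma):\ \gamma\in\Gamma,\ 0\le\theta\le\frac1n+\max_{c}\frac{\gamma(c)}{\beta(c)}\Big\}\,,\\
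\cG_w&=\Big\{g\in[-1,1)^\cC:\ \sum_c\frac{w(c)}{1-g_c}\le1\Big\}\,.
\end{align*}
Both sets are convex and compact. For $\cG_w$, note that the constraint forces $g_c\le1-w(c)$. The following lemma describes one round of play and is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
For all such $\beta$ and $w$ there exist $\pi\in\Delta_k$, $(\theta,\gamma)\in\cD_\beta$ and $g:[k]\times\Sigma\to\cG_w$ such that
\begin{align}
\V(\pi,x)-c(x)\le R\theta-\gamma(c)+4\beta(c)\,\E_{\pi,x}[g_c(a,\sigma)]\qquad\text{for all }c\in\cC,\ x\in\cK\,.\label{eq:round}
\end{align}
\end{lemma}

In \eqref{eq:round} the learner pays a fee $R\theta$, earns a \emph{credit} $\gamma(c)$ against $c$, and incurs a statistical error at price $\beta(c)$. The accumulated credit will cover the errors. By the definition of $\cD_\beta$, a large fee is only paid when some comparator yields a credit that is large relative to its price. The next lemma shows that this is rare, however many comparators there are. Its proof is in Appendix~\ref{app:credit}.

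\begin{lemma}\label{lem:credit}
Let $N\ge3$ and $\gamma_1,\dots,\gamma_N\in\Gamma$. Then
\begin{align*}
\sum_{t=1}^N\max_{c\in\cC}\frac{\gamma_t(c)}{R+\sum_{s<t}\gamma_s(c)}\le E(N)\,,
\end{align*}
where $E(N)=C(\log N)^C$. In the standard setting one may take $E(N)=2k\log(1+2N)$.
\end{lemma}

\paragraph{Algorithm and upper bound}
Let $\Lambda=4\log(4n^2|\cC|^2/\delta)$. The algorithm starts with $w_1$ uniform and $\beta_1(c)=R$ for all $c$. In round $t$ it does the following.
\begin{enumerate}
\item Obtain $(\pi_t,\theta_t,\gamma_t,g_t)$ from Lemma~\ref{lem:round} applied to $\beta_t$ and $w_t$.
\item Play $a_t\sim\pi_t$, observe $\sigma_t$ and put $Y_t(c)=g_{t,c}(a_t,\sigma_t)$.
\item Update
\begin{align*}
\beta_{t+1}(c)=\beta_t(c)+\frac{\gamma_t(c)}\Lambda\,,\qquad
w_{t+1}(c)=\Big(1-\frac1n\Big)\frac{w_t(c)}{1-Y_t(c)}+\zeta_t\,,
\end{align*}
where the scalar $\zeta_t$ makes $w_{t+1}$ sum to one.
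\end{enumerate}
Since $Y_t\in\cG_{w_t}$, we have $\zeta_t\ge1/(n|\cC|)$, so every weight is at least $1/(n|\cC|)$.

\begin{theorem}\label{thm:alg}
Let $N=n(|\cC|+2)$. Against any adaptive adversary, with probability at least $1-\delta$, the algorithm satisfies $\Reg_n\le1+R(1+\Lambda+\Lambda E(N))$.
\end{theorem}

\begin{proof}
We bound the errors, then the fees, and then sum \eqref{eq:round}.

\smallskip\noindent\textbf{Step 1: Errors.}
Let $e_t(c)=\E_{\pi_t,x_t}[g_{t,c}(a,\sigma)]$, which is the conditional mean of $Y_t(c)$ given the past. Fix $c$ and $s\in[n]$. Since $(1-u)e^u\le1$, the partial products of $(1-Y_t(c))\exp(e_t(c))$ from time $s$ form a nonnegative supermartingale with mean at most one. The weight update gives
\begin{align*}
\prod_{t=s}^n(1-Y_t(c))\ge\Big(1-\frac1n\Big)^n\frac{w_s(c)}{w_{n+1}(c)}\ge\frac1{4n|\cC|}\,.
\end{align*}
Hence $\E[\exp(\sum_{t=s}^ne_t(c))]\le4n|\cC|$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_{t=s}^ne_t(c)\le\Lambda/4$ for all $s$ and $c$. The prices are nondecreasing in time. On this event, with $\beta_0=0$, it follows that
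\begin{align}
4\sum_{t=1}^n\beta_t(c)e_t(c)=4\sum_{s=1}^n(\beta_s(c)-\beta_{s-1}(c))\sum_{t=s}^ne_t(c)
\le\Lambda\beta_n(c)\le\Lambda R+\sum_{t=1}^n\gamma_t(c)\,.\label{eq:errors}
\end{align}

\smallskip\noindent\textbf{Step 2: Fees.}
By Carath\'eodory's theorem, $(\theta_t,\gamma_t)$ is a convex combination of $|\cC|+2$ of the points that generate $\cD_{\beta_t}$. Absorbing the coefficients, we find $\gamma_{t,i}\in\Gamma$ for $i\in[|\cC|+2]$ with
\begin{align*}
\gamma_t=\sum_i\gamma_{t,i}\,,\qquad\theta_t\le\frac1n+\sum_i\max_c\frac{\gamma_{t,i}(c)}{\beta_t(c)}\,.
\end{align*}
Apply Lemma~\ref{lem:credit} to the $N$ functions $\gamma_{t,i}$ in lexicographic order. The denominator at position $(t,i)$ is at most $3R+\sum_{s<t}\gamma_s(c)\le\Lambda\beta_t(c)$. Therefore $\sum_t\theta_t\le1+\Lambda E(N)$.

\smallskip\noindent\textbf{Step 3: Summing.}
Sum \eqref{eq:round} over the rounds and use \eqref{eq:errors}. The credits cancel, so for every $c\in\cC$,
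\begin{align*}
\sum_{t=1}^n\V(\pi_t,x_t)-\sum_{t=1}^nc(x_t)\le R(1+\Lambda E(N))+\Lambda R\,.
\end{align*}
By Lemma~\ref{lem:comp}, some $c$ satisfies $\sum_tc(x_t)\le n\V_\star(\frac1n\sum_tx_t)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
By Lemma~\ref{lem:comp} and \eqref{eq:R} we have $\log N\le C\log n$, $\Lambda\le C\log(n/\delta)$ and $R\le C(1+\rho_n)\log n$. Theorem~\ref{thm:alg} now gives (b). In the standard setting, $R=O(k^2\log(kn)(1+\rho_n))$, $\Lambda=O(\log(kn/\delta))$ and $E(N)=O(k\log(kn))$. For the upper bound in (a), take $\delta=1/n$ and use $\Reg_n\le n$.
\end{proof}

\section{Lower bounds}

As in \citet{Lat22}, we stop the learner once it has collected a fixed amount of information. That proof then appeals to the cell structure of $\V_\star$. We use Helly's theorem instead, which needs only the convexity of $\Delta(\cdot,x)$. The resulting bound holds for arbitrary $\cZ$ and $\Sigma$ in both settings.

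\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Fix a learner and a prior $\mu$, and let
\[r=\inf_\pi\frac{\Delta(\pi,\mu)}{\I(\pi,\mu)+1/n}\,.\]
We find a stationary adversary that forces expected regret at least $r/(4k^2)$. We may assume that $r>0$. Then $b(a)=\I(a,\mu)+1/n$ is finite for every $a$. Let $\epsilon=1/(2k)$.

\smallskip\noindent\textbf{Step 1: Reduction to $k$ environments.}
Extend $\Delta(\cdot,x)$ to $[0,\infty)^k$ by positive homogeneity. The extension is nonnegative, convex and subadditive. The set $Q=\{\nu\in[0,\infty)^k:\ip{\nu,b}=\epsilon\}$ has dimension $k-1$, and every $\nu\in Q$ satisfies $\sum_x\mu(x)\Delta(\nu,x)\ge r\epsilon$. So the convex sets $\{\nu\in Q:\Delta(\nu,x)<r\epsilon\}$, $x\in\spt(\mu)$, have no common point. By Helly's theorem there is a set $X\subset\spt(\mu)$ with $|X|\le k$ and
\begin{align}
\max_{x\in X}\Delta(\nu,x)\ge r\epsilon\qquad\text{for all }\nu\in Q\,.\label{eq:helly}
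\end{align}

\smallskip\noindent\textbf{Step 2: Stopping.}
Let $\cF_t$ be generated by the learner's seed and its first $t$ actions and signals. Let $\tau$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{s\le t}\ip{\pi_s,b}\le\epsilon$. This is a stopping time because $\pi_{t+1}$ is $\cF_t$-measurable, and $\tau<n$ because $b\ge1/n$. There is a unique $\alpha\in[0,1)$ for which
\[\nu=\sum_{t\le\tau}\pi_t+\alpha\pi_{\tau+1}\in Q\,,\]
and $\nu$ is $\cF_\tau$-measurable. By \eqref{eq:helly}, one of the events $A_x=\{\Delta(\nu,x)\ge r\epsilon\}$, $x\in X$, always occurs. Subadditivity gives $\sum_{t=1}^n\Delta(\pi_t,x)\ge r\epsilon$ on $A_x$.

\smallskip\noindent\textbf{Step 3: Change of measure.}
Let $\bbP_x$ and $\bbP$ be the laws on $\cF_\tau$ under the stationary adversaries that play $x$ and the mean of $\mu$, respectively. The chain rule gives
\begin{align*}
\sum_{x\in X}\KL(\bbP,\bbP_x)\le\E_\bbP\Big[\sum_{t\le\tau}\I(\pi_t,\mu)\Big]\le\epsilon\,.
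\end{align*}
By the Pinsker and Cauchy--Schwarz inequalities, $\sum_{x\in X}\bbP_x(A_x)\ge1-\sqrt{k\epsilon/2}=1/2$. Some $x\in X$ therefore has $\bbP_x(A_x)\ge1/(2k)$, and the expected regret against this $x$ is at least $r\epsilon/(2k)=r/(4k^2)$.
\end{proof}

\section{Exotic games with few signals}\label{sec:exotic}

We now compute the range of exponents in the class covered by Theorem~\ref{thm:main}. Write $\iota=\iota(\mu)=\max_a\I(a,\mu)$. For constants $s,M>0$ and in any game,
\begin{align}
\Delta_\star(\mu)\le M\iota^{s/2}\text{ for all }\mu\quad\Longrightarrow\quad\lambda_\star\le1+2/s\,.\label{eq:forced}
\end{align}
To see this, play the most informative action if $\iota\ge1$. Otherwise play it with probability $\iota^{s/2}$ and play a minimiser of $\Delta(\cdot,\mu)$ with the remaining probability. The regret is then at most $(M+1)\iota^{s/2}$ and the information gain is at least $\iota^{1+s/2}$.

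\begin{proposition}
The values of $1-1/\lambda_\star$ over Rustichini games with finite signal sets form exactly the interval $[0,2/3]$. Every value is attained with at most three actions and two signals.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:comp}(b) and Pinsker's inequality, a policy that is optimal at the mean of $\mu$ has $\Delta(\pi,\mu)\le C\sqrt\iota$. Hence $\lambda_\star\le3$ by \eqref{eq:forced}. It remains to construct the games.

\smallskip\noindent\textbf{Step 1: Two families.}
Fix $s\in[1,2]$ and let $f(u)=|u|^s/s$, with the convention $f'(0)=0$. Take $\cZ=\{-1,1\}\times[-1,1]$ and
\begin{align*}
\cL(1,(\omega,u))=\frac{3+(u-\omega)-f(u)}6\,,\qquad\cL(2,(\omega,u))=\frac{3-(u-\omega)-f(u)}6\,.
\end{align*}
In the first game both actions reveal $\omega$. In the second they reveal nothing, and a third action with loss $1$ reveals $\omega$. Let $v$ be the mean of $\omega$ under $x$. For a policy on the first two actions with $\alpha=\pi(1)-\pi(2)$, both games have
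\begin{align*}
\V(\pi,x)=\frac{3-\alpha v+\max_{|u|\le1}(\alpha u-f(u))}6\,,\qquad\V_\star(x)=\frac{3-f(v)}6\,,
\end{align*}
and $\alpha=f'(v)$ is optimal.

\smallskip\noindent\textbf{Step 2: Upper bounds.}
Let $\bar v$ be the mean of $v$ under $\mu$. At each atom of $\mu$, the choice $\alpha=f'(\bar v)$ has regret
\[\frac{f(v)-f(\bar v)-f'(\bar v)(v-\bar v)}6\le\frac{|v-\bar v|^s}3\le\iota^{s/2}\,,\]
where the last step is Pinsker's inequality. In the first game every policy has information gain $\iota$, so $\lambda_\star\le2/s$. In the second, $\lambda_\star\le1+2/s$ by \eqref{eq:forced}.

\smallskip\noindent\textbf{Step 3: Lower bounds.}
Let $\mu$ be uniform on two points with $v=\pm\epsilon$, where $\epsilon\le1/2$. Then $\iota=-\log(1-\epsilon^2)\le2\epsilon^2$. In the first game $\Delta(\pi,\mu)\ge\epsilon^s/12$, and $\epsilon=n^{-1/2}$ gives $\rho_n\ge n^{1-s/2}/36$ for large $n$. In the second, $\Delta(\pi,\mu)\ge(\pi(3)+\epsilon^s)/12$ and $\I(\pi,\mu)\le2\epsilon^2\pi(3)$, so $\epsilon=n^{-1/(2+s)}$ gives $\rho_n\ge n^{2/(2+s)}/24$ for large $n$. By Lemma~\ref{lem:exponent} the exponents are $1-s/2$ and $2/(2+s)$. These cover $[0,1/2]$ and $[1/2,2/3]$.
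\end{proof}

\section{Discussion}

\paragraph{Mutual information}
\citet{Lat22} asked whether \eqref{eq:old} survives when $\I$ is replaced by the mutual information between $x\sim\mu$ and the observation. In the Rustichini setting it does not.

\begin{example}
Let $\cZ=\{0,1\}^3$. Actions $1$ and $2$ reveal nothing and have losses $\frac12\mathbf 1_{z\ne111}$ and $\frac12\mathbf 1_{z\ne000}$. Three further actions have loss $1$ and reveal one coordinate each. Let $q$ be the probability that $\pi$ gives to these three, and let $s$ be the mean of $z_1+z_2+z_3$ under $x$. Some $y\equiv x$ has coordinate sum in $\{\lfloor s\rfloor,\lceil s\rceil\}$ almost surely, and it minimises the probabilities of both $000$ and $111$. Thus
\[\V(\pi,x)=\tfrac12\big(1+q-\pi(1)(s-2)_+-\pi(2)(1-s)_+\big)\,.\]
If $\Delta_\star(\mu)>0$, then $\mu$ has an atom with $s<1$ and an atom with $s>2$, and Pinsker's inequality gives $\iota\ge1/18$. So $\rho_n\le18$ and the true exponent is $0$. Now give mass $\epsilon$ to each of the point masses at $000$ and $111$, and the rest to the uniform distribution. The regret is at least $(q+\epsilon)/2$ and the mutual information is $2q\epsilon\log2$. The modified $\lambda$-ratio is therefore at least $2^{-\lambda-1}\epsilon^{\lambda-2}$, which would predict an exponent of at least $1/2$.
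\end{example}

\paragraph{The assumption on the signals}
Some restriction on $\Sigma$ is needed in the Rustichini setting. Let the outcomes be $(i,s,s')\in\mathbb N\times\{-1,1\}^2$. Action $1$ reveals $(i,s)$ and has loss $(1+ss')/2$, while action $2$ reveals $(i,s')$ and has loss $(1-ss')/2$. Put $u_i=\sum_{s,s'}s\,x(i,s,s')$ and $v_i=\sum_{s,s'}s'x(i,s,s')$. Over $y\equiv x$, the mean of $ss'$ ranges over $[\|u+v\|_1-1,\,1-\|u-v\|_1]$. So $\V(\pi,\cdot)$ is Lipschitz in the signal laws and $\lambda_\star\le3$ by \eqref{eq:forced}.

On the other hand, draw independent uniform signs $b,s_1,\dots,s_{n^2}$ and let $x$ be uniform on the outcomes $(i,s_i,bs_i)$. Then $\Delta(\pi,x)=(1+b(\pi(1)-\pi(2)))/2$. With probability at least $1/2$ no index is repeated in $n$ rounds, and on that event the observations are independent of $b$. Hence $\Reg_n^{\rm st}\ge n/4$.

\paragraph{Other questions}
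In the Rustichini setting our power of $\log n$ grows very quickly with $k$ and $|\Sigma|$, and we do not know whether a universal power suffices. The algorithm needs to know $n$, $\delta$ and $\rho_n$, and we make no claim about its running time. Finally, our signals are deterministic functions of the action and outcome, as in \citet{Lat22}. Random signals with infinitely many possible laws are not covered, because the proof of Lemma~\ref{lem:local} uses the polyhedral structure of the set of signal laws.

\appendix

\section{Technical lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
In the standard setting take $\cC=\{\cL(a,\cdot):a\in[k]\}$.

In the Rustichini setting we use linear programming duality, as Lattimore does for finite games. Let $p(x)\in\R^\Omega$ be the law of the profile under $x$, and let $A$ be the $0/1$ matrix that maps $p(x)$ to $(\cS(a,x))_{a\in[k]}$. Let $\ell_\pi(\omega)\in[0,1]$ be the supremum of $\cL(\pi,z)$ over outcomes with profile $\omega$. Choosing a nearly optimal outcome for each profile, and then dualising, gives
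\begin{align*}
\V(\pi,x)&=\max\{\ip{q,\ell_\pi}:q\ge0,\ Aq=Ap(x)\}\\
&=\min\{\ip{c,p(x)}:c\in\operatorname{range}(A^\top),\ c\ge\ell_\pi\}\,.
\end{align*}
The second feasible set lies in the nonnegative orthant, so the minimum is attained at a vertex $c_{\pi,x}$. A vertex is the unique element of $\operatorname{range}(A^\top)$ that agrees with $\ell_\pi$ on some set of coordinates. It is therefore the image of $\ell_\pi$ under one of finitely many linear maps determined by $A$. Only finitely many matrices $A$ are possible given $k$ and $|\Sigma|$, so $c_{\pi,x}\in[0,B]^\Omega$ for a structural $B\ge1$.

For all $y$ we have $c_{\pi,x}(y)\ge\V(\pi,y)\ge\V_\star(y)$, with equalities when $y=x$ and $\pi$ is optimal at $x$. Cover $[0,B]^\Omega$ by at most $(Bn+1)^{|\Omega|}$ cubes of side $1/n$. Form $\cC$ by selecting one vector $c_{\pi,x}$ from each cube that contains one. This proves the approximation and size claims, and (a) holds because $\cC\subset\operatorname{range}(A^\top)$. For (b), write $c_{\pi,x}=A^\top h$ using the pseudoinverse, so that $\|h\|_\infty\le C$. Then $\V(\pi,y)-\V(\pi,x)\le\ip{h,Ap(y)-Ap(x)}$, and we may exchange $x$ and $y$.
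\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exponent}]
Suppose that $\Psi^\lambda_\star<M<\infty$. Every prior has a policy with $\Delta\le(M\I)^{1/\lambda}$, and for this policy $\Delta/(\I+1/n)\le M^{1/\lambda}n^{1-1/\lambda}$. Together with $\rho_n\le n$, this shows that the limit superior is at most $1-1/\lambda_\star$.

Conversely, suppose that the limit superior is less than $1-1/\lambda$ for some $\lambda>1$. Then there is an $M\ge1$ with $\rho_n<Mn^{1-1/\lambda}$ for all $n\ge1$. It suffices to show that $\Psi^\lambda_\star<\infty$. Fix a prior $\mu$. We may assume that $u=\Delta_\star(\mu)>0$ and that all $\I(a,\mu)$ are finite, since otherwise its ratio is zero. Take $n=\lceil(2M/u)^\lambda\rceil\le2(2M/u)^\lambda$. Some $\pi$ satisfies
\[\Delta(\pi,\mu)\le Mn^{1-1/\lambda}\I(\pi,\mu)+u/2\,,\]
and hence $\Delta(\pi,\mu)\le2Mn^{1-1/\lambda}\I(\pi,\mu)$. As in \citet{Lat22}, mix $\pi$ with a minimiser of $\Delta(\cdot,\mu)$, giving $\pi$ the weight $u/\Delta(\pi,\mu)$. The mixture has regret at most $2u$ and information gain at least $u/(2Mn^{1-1/\lambda})\ge u^\lambda/(2(2M)^\lambda)$. Thus $\Psi^\lambda_\star\le2(4M)^\lambda$.
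\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

We use two classical results. The Knaster--Kuratowski--Mazurkiewicz lemma says that closed sets $F_1,\dots,F_k\subset\Delta_k$ have a common point if every $\pi$ lies in some $F_a$ with $\pi(a)>0$. The second is the comparison \citep{BM98}
\begin{align}
\KL(P,Q)\le(2+\log M)H^2(P,Q)\qquad\text{whenever }P\le MQ\,.\label{eq:klh}
\end{align}

Fix a reference point $\bar x\in\cK$ and define
\begin{align*}
D(\pi,x)=\begin{cases}\sum_a\pi(a)H_a^2(x,\bar x)&\text{in the standard setting},\\[2pt]
\max_{a,\sigma}\pi(a)\big(\sqrt{\cS(a,x)(\sigma)}-\sqrt{\cS(a,\bar x)(\sigma)}\big)^2&\text{in the Rustichini setting}.\end{cases}
\end{align*}
The maximum in the second case makes the sublevel sets polyhedral in the signal laws. In both cases $D$ is convex in $x$, vanishes at $\bar x$, and is $2$-Lipschitz in $\pi$ for the $\ell_1$ norm. Moreover,
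\begin{align}
\frac1\kappa\max_a\pi(a)H_a^2(x,\bar x)\le D(\pi,x)\le\sum_a\pi(a)H_a^2(x,\bar x)\,.\label{eq:gauge}
\end{align}
For $c\in\cC$ and $r\ge0$ let
\[\varphi_c(\pi,r)=\sup\{\cL(\pi,x)-c(x):x\in\cK,\ D(\pi,x)\le r\}\in[-B,1]\,.\]
This function is nondecreasing and concave in $r$. Being bounded, it is Lipschitz in $r$ on $[1/n,\infty)$, uniformly in $\pi$. If $\|\pi-\pi'\|_1\le\epsilon$, then $\varphi_c(\pi',r)\le\varphi_c(\pi,r+2\epsilon)+\epsilon$. So $\varphi_c$ is jointly continuous on $\Delta_k\times[1/n,\infty)$.

The first lemma finds a policy with small regret throughout its own neighbourhood of $\bar x$. It resembles a bound on the constrained decision-estimation coefficient of \citet{FGH23}, except that the radius may depend on the policy.

\begin{lemma}\label{lem:safe}
For every continuous $\theta:\Delta_k\to[1/n,1]$ there is a policy $\pi$ such that $\varphi_c(\pi,2\theta(\pi))\le R\theta(\pi)$ for all $c\in\cC$.
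\end{lemma}

\begin{proof}
Assuming otherwise, we construct a prior whose ratio exceeds $\rho_n$.

\smallskip\noindent\textbf{Step 1: A policy at which every action is costly.}
For each $\pi$ there is a pair $(c,x)$ with
\begin{align}
\cL(\pi,x)-c(x)>R\theta(\pi)\qquad\text{and}\qquad D(\pi,x)<3\theta(\pi)\,.\label{eq:witness}
\end{align}
For a fixed pair these conditions are open in $\pi$. By compactness there are finitely many pairs $(c_i,x_i)$ and a continuous partition of unity $(\chi_i)$ on $\Delta_k$ such that $(c_i,x_i)$ satisfies \eqref{eq:witness} wherever $\chi_i(\pi)>0$. Put $f_i(a)=\cL(a,x_i)-c_i(x_i)$ and $f^\pi=\sum_i\chi_i(\pi)f_i$. Then $\ip{\pi,f^\pi}>R\theta(\pi)>0$ for all $\pi$. The closed sets
\[F_a=\{\pi:\pi(a)f^\pi(a)\ge R\theta(\pi)/k\}\]
therefore satisfy the hypothesis of the Knaster--Kuratowski--Mazurkiewicz lemma. Fix a common point $\pi$. Its coordinates are positive, so we may define $b(a)=\theta(\pi)/\pi(a)\ge1/n$.

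By Carath\'eodory's theorem, $f^\pi=\sum_{i\in I}q_if_i$ for a probability vector $q$ on a set $I$ of at most $k+1$ indices with $\chi_i(\pi)>0$. Using \eqref{eq:gauge}, for all $a\in[k]$ and $j\in I$,
\begin{align}
\sum_{i\in I}q_if_i(a)\ge\frac Rk\,b(a)\,,\qquad H_a^2(x_j,\bar x)\le3\kappa\,b(a)\,.\label{eq:costly}
\end{align}

\smallskip\noindent\textbf{Step 2: The prior.}
Let $\mu$ give mass $q_i$ to
\[y_i=\Big(1-\frac1n\Big)x_i+\frac1{n|I|}\sum_{j\in I}x_j\,.\]
Recall that $\V\ge\cL$, that $\V_\star\le c_i$, and that $\cL(a,\cdot)-c_i$ takes values in $[-B,1]$. Hence every policy $\pi'$ satisfies
\begin{align*}
\Delta(\pi',\mu)\ge\sum_{i\in I}q_i\ip{\pi',f_i}-\frac{B+1}n\ge\Big(\frac Rk-2B\Big)\ip{\pi',b}=(K\rho_n+B)\ip{\pi',b}\,.
\end{align*}
Let $\bar y$ be the mean of $\mu$. Both $\bar y$ and $y_i$ are convex combinations of the $x_j$. By \eqref{eq:costly}, convexity and the triangle inequality, $H_a^2(\bar y,y_i)\le12\kappa b(a)$. Also $\bar y\le\sum_jx_j\le(k+1)n\,y_i$. Now \eqref{eq:klh} gives $\I(a,\mu)\le(K-1)b(a)$, and so $\I(\pi',\mu)+1/n\le K\ip{\pi',b}$. Dividing yields $\rho_n\ge\rho_n+B/K$, a contradiction.
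\end{proof}

Next we choose the radius to match the prices, and use concavity to control the points outside the neighbourhood.

\begin{lemma}\label{lem:local}
For every $\bar x\in\cK$ and $\beta\in[R,\infty)^\cC$ there exist $\pi\in\Delta_k$ and $(\theta,\gamma)\in\cD_\beta$ such that, for all $c\in\cC$ and $x\in\cK$,
\[\cL(\pi,x)-c(x)\le R\theta-\gamma(c)+2\beta(c)\sum_a\pi(a)H_a^2(x,\bar x)\,.\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The radius.}
The function $\min_c(\varphi_c(\pi,r)+\beta(c)r)$ is jointly continuous and strictly increasing in $r$. It is nonnegative at $r=1$ because $R\ge B$. Let $\theta(\pi)$ be the least $r\in[1/n,1]$ at which it is nonnegative. Then $\theta(\cdot)$ is continuous. Take $\pi$ from Lemma~\ref{lem:safe}, write $\theta=\theta(\pi)$, and define
\[\gamma(c)=R\theta-\varphi_c(\pi,\theta)\,.\]
Since $-\beta(c)\theta\le\varphi_c(\pi,\theta)\le\varphi_c(\pi,2\theta)\le R\theta$, we have $0\le\gamma(c)\le2\beta(c)\theta$. If $\theta>1/n$, then some $c$ has $\varphi_c(\pi,\theta)=-\beta(c)\theta$, and for this $c$ we have $\gamma(c)\ge\beta(c)\theta$. In either case $\theta\le1/n+\max_c\gamma(c)/\beta(c)$.

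\smallskip\noindent\textbf{Step 2: Extrapolation.}
We claim that
\begin{align*}
\varphi_c(\pi,r)\le\varphi_c(\pi,\theta)+\gamma(c)\,r/\theta\qquad\text{for all }r\ge0\,.
\end{align*}
For $r\le\theta$ this follows from monotonicity. For $\theta\le r\le2\theta$ the left-hand side is at most $R\theta=\varphi_c(\pi,\theta)+\gamma(c)$. For $r\ge2\theta$ it follows from concavity, because the chord between $\theta$ and $2\theta$ has slope at most $\gamma(c)/\theta$. Taking $r=D(\pi,x)$ and using \eqref{eq:gauge} and $\gamma(c)/\theta\le2\beta(c)$ gives the inequality in the lemma.

\smallskip\noindent\textbf{Step 3: The credit lies in $\Gamma$.}
We have $0\le\gamma\le R+B\le2R$. This suffices in the standard setting, where $\Gamma=[0,2R]^\cC$. In the Rustichini setting we use the notation of the proof of Lemma~\ref{lem:comp}. The condition $D(\pi,x)\le\theta$ confines each coordinate of $Ap(x)$ to an interval. It therefore says that $p(x)$ lies in a nonempty polytope, defined within the hyperplane $\sum_\omega p(\omega)=1$ by at most $|\Omega|+2k|\Sigma|$ inequalities. List its vertices as $p_1,\dots,p_J$, with repetitions if necessary. Maximising over outcomes within each profile, and then over the polytope, gives
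\[\gamma(c)=\min_{j\in[J]}\big(R\theta+\ip{p_j,c-\ell_\pi}\big)=\min_{j\in[J]}\ip{u_j,\psi(c)}\,,\qquad u_j=\big(R\theta-\ip{p_j,\ell_\pi},\,p_j\big)\,.\]
Finally, $\|u_j\|_\infty\le2R$ and $0\le\gamma(c)\le\ip{u_j,\psi(c)}\le R+B$ for all $c$, so $u_j\in U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We eliminate the reference point by minimax duality.

\smallskip\noindent\textbf{Step 1: A convex formulation.}
Put $G(a,\sigma)=\pi(a)g(a,\sigma)$. Let $\mathcal M$ be the set of tuples $(\pi,\theta,\gamma,G)$ with $\pi\in\Delta_k$, $(\theta,\gamma)\in\cD_\beta$ and $G(a,\sigma)\in\pi(a)\cG_w$ for all $a,\sigma$. This set is convex, and it is compact in the product topology by Tychonoff's theorem. For each pair $(c,z)$, the function
\[\Phi_{c,z}=\cL(\pi,z)-c(z)-R\theta+\gamma(c)-4\beta(c)\sum_aG_c(a,\cS(a,z))\]
is affine and continuous on $\mathcal M$.

It is enough to find a point of $\mathcal M$ at which all $\Phi_{c,z}\le0$. Indeed, set $g=G/\pi$, with $g(a,\cdot)=0$ when $\pi(a)=0$. Averaging over $z$ gives \eqref{eq:round} with $\cL$ in place of $\V$. In the Rustichini setting, neither $c(x)$ nor the right-hand side changes when $x$ is replaced by $y\equiv x$, so we may take the supremum over such $y$.

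By compactness it suffices to treat finitely many pairs $(c,z)$. By the minimax theorem it then suffices to find, for each distribution $\xi$ on these pairs, a point of $\mathcal M$ with $\E_\xi[\Phi_{c,z}]\le0$.

\smallskip\noindent\textbf{Step 2: The response to $\xi$.}
Let $x_c\in\cK$ be the conditional law of $z$ given $c$ under $\xi$, chosen arbitrarily if $c$ has probability zero. Apply Lemma~\ref{lem:local} with $\bar x=\sum_cw(c)x_c$ to obtain $\pi$, $\theta$ and $\gamma$. For a fixed action $a$, write $P_c=\cS(a,x_c)$ and $\bar P=\cS(a,\bar x)=\sum_cw(c)P_c$. Define
\[g_c(a,\sigma)=\frac{P_c(\sigma)-\bar P(\sigma)}{P_c(\sigma)+\bar P(\sigma)}\]
if $\bar P(\sigma)>0$, and $g(a,\sigma)=0$ otherwise. In the latter case all $P_c(\sigma)$ vanish, since $w$ is strictly positive. In the former,
\[\sum_c\frac{w(c)}{1-g_c(a,\sigma)}=\sum_cw(c)\frac{P_c(\sigma)+\bar P(\sigma)}{2\bar P(\sigma)}=1\,.\]
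So $g$ takes values in $\cG_w$. Summing over the support of $\bar P$,
\[\sum_\sigma P_c(\sigma)g_c(a,\sigma)=\frac12\sum_\sigma\frac{(P_c(\sigma)-\bar P(\sigma))^2}{P_c(\sigma)+\bar P(\sigma)}\ge\frac12H_a^2(x_c,\bar x)\,.\]
Lemma~\ref{lem:local} at $x=x_c$ now shows that $\sum_zx_c(z)\Phi_{c,z}\le0$ for every $c$. Averaging over $c$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:credit}}\label{app:credit}

For linear credits the lemma follows from a determinant argument. To handle a minimum of $J$ linear functions, we pass to a polynomially large subsequence on which one index always attains the minimum. We use the following theorem. The passage from it to a homogeneous subset is a multicolour version of an argument in the same paper.

\begin{fact}[{\citealp[Theorem 1.3]{APPRS05}}]\label{fact:apprs}
Any two finite multisets $X,Y\subset\R^d$ have submultisets $X'$ and $Y'$ with $|X'|\ge2^{-d-1}|X|$ and $|Y'|\ge2^{-d-1}|Y|$ such that the inner products $\ip{x,y}$, for $x\in X'$ and $y\in Y'$, are either all nonnegative or all negative.
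\end{fact}

\begin{lemma}\label{lem:ramsey}
There is an $\eta>0$, depending only on $d$ and $J$, with the following property. Let $u_{t,j},v_t\in\R^d$ for $t\in[M]$ and $j\in[J]$. Call $I\subset[M]$ \emph{$j$-homogeneous} if $\ip{u_{s,j},v_t}=\min_i\ip{u_{s,i},v_t}$ for all $s<t$ in $I$. Then for some $j$ there is a $j$-homogeneous set of size at least $M^{\eta/J}$.
\end{lemma}

\begin{proof}
Let $\epsilon=2^{-(d+1)(J-1)}$ and $\eta=1/\log_2(3/\epsilon)$. For a set $X$ of indices, let $h_j(X)$ be the largest size of a $j$-homogeneous subset. We show by induction on $M$ that $\prod_jh_j([M])\ge M^\eta$. The case $M=1$ is trivial.

For $M\ge2$, split $[M]$ into an initial segment $X$ and a final segment $Y$, each of size at least $M/3$. Start with $j=1$. For $i=2,\dots,J$ in turn, apply Fact~\ref{fact:apprs} to $(u_{s,i}-u_{s,j})_{s\in X}$ and $(v_t)_{t\in Y}$, shrink $X$ and $Y$ accordingly, and replace $j$ by $i$ if the inner products are negative. At the end $|X|,|Y|\ge\epsilon M/3$, and $j$ attains the minimum for all $s\in X$ and $t\in Y$.

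It follows that $h_j([M])\ge h_j(X)+h_j(Y)\ge2\sqrt{h_j(X)h_j(Y)}$. For every other $i$ we have $h_i([M])\ge\sqrt{h_i(X)h_i(Y)}$. By induction, the product is at least $2(\epsilon M/3)^\eta=M^\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:credit}]
Let $T_t(c)=R+\sum_{s<t}\gamma_s(c)$, so that $\gamma_t(c)/T_t(c)\in[0,2]$. On this interval $u\le2\log(1+u)$, and hence $\sum_t\gamma_t(c)/T_t(c)\le2\log(1+2N)$ for each $c$. Summing over at most $k$ comparators settles the standard setting. The general case has three steps.

\smallskip\noindent\textbf{Step 1: Normalisation.}
Let $c_t$ attain the maximum at time $t$ and put $\alpha_t=\gamma_t(c_t)/T_t(c_t)$. Discard the indices with $\alpha_t<1/N$, which contribute at most one in total. From now on all indices are among those that remain. We must bound $W=\sum_t\alpha_t$, and may assume that $W\ge3$. Write $\gamma_t=\min_j\ip{u'_{t,j},\psi(\cdot)}$ with $u'_{t,j}\in U$, and define
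\[u_{t,j}=\frac{u'_{t,j}}{R\alpha_t}\,,\qquad v_t=\frac{R\,\psi(c_t)}{T_t(c_t)}\,,\qquad m(s,t)=\min_j\ip{u_{s,j},v_t}=\frac{\gamma_s(c_t)}{\alpha_sT_t(c_t)}\,.\]
Then $\|u_{t,j}\|_\infty\le2N$ and $\|v_t\|_\infty\le B$. Moreover,
\[m(s,t)\ge0\,,\qquad m(t,t)=1\,,\qquad\sum_{s<t}\alpha_sm(s,t)\le1\,.\]

\smallskip\noindent\textbf{Step 2: Sampling.}
Draw $M=\lfloor\sqrt{W/3}\rfloor$ indices independently, choosing $t$ with probability $\alpha_t/W$. Since $\alpha_t\le2$, two independent draws $s,t$ satisfy $\E[m(s,t)\mathbf 1_{s\le t}]\le3/W$. The sum of $m(s,t)\mathbf 1_{s\le t}$ over the $M(M-1)$ ordered pairs of draws therefore has mean less than one. Fix a realisation for which the sum is less than one. Its $M$ indices are distinct because $m(t,t)=1$.

Apply Lemma~\ref{lem:ramsey} to these indices in increasing order. It gives a value $j$ and a subset $I$ with $|I|\ge M^{\eta/J}$ such that the vectors $u_t=u_{t,j}$ satisfy
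\begin{align}
\ip{u_t,v_t}\ge1\qquad\text{and}\qquad\sum_{s\in I,\,s<t}\ip{u_s,v_t}^2\le1\qquad\text{for all }t\in I\,.\label{eq:eluder}
\end{align}

\smallskip\noindent\textbf{Step 3: Determinants.}
For $t\in I$ let $G_t=(dB^2)^{-1}\mathrm{Id}+\sum_{s\in I,\,s<t}u_su_s^\top$. By \eqref{eq:eluder}, $v_t^\top G_tv_t\le2$, and the Cauchy--Schwarz inequality then gives $u_t^\top G_t^{-1}u_t\ge1/2$. So adding $u_tu_t^\top$ to $G_t$ multiplies its determinant by at least $3/2$. Bounding the final determinant by means of the trace,
\[(3/2)^{|I|}\le\det\Big(\mathrm{Id}+dB^2\sum_{t\in I}u_tu_t^\top\Big)\le(1+4dB^2N^3)^d\,.\]
Consequently $M\le(3d\log(1+4dB^2N^3))^{J/\eta}$. Since $W<3(M+1)^2$, and $d$, $J$, $B$ and $1/\eta$ are bounded by structural constants, we conclude that $1+W\le C(\log N)^C$.
\end{proof}

\end{document}
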